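# Consistent Matrix-Scheduling of QSR-Dissipative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies gain-scheduling architectures that are *consistent*, meaning that a switch between identical linear subsystems has no effect. The architecture is fixed before the $N$ subsystems are chosen. The subsystems may be time-varying and share a QSR supply rate with $\mathbf Q\prec0$ that defines a nondegenerate conic sector. Consistency is shown to enlarge the radius of this sector. When each subsystem is activated once, the least enlargement factor is exactly the norm of triangular truncation, $\frac1\pi\ln N+O(1)$, whereas output switching gives $\sqrt N$. With equal dwell times, scaled delays already force logarithmic growth. Under arbitrary switching, the least factor is exactly $\sqrt N$ if the scheduling matrices depend only on the current mode. An architecture that remembers the order of recent modes reduces it to $O(\ln N)$, and is consistent for nonlinear subsystems as well.

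## I. Introduction

Dissipativity describes a system through an inequality between its input and output [1], [2]. It suits gain-scheduled control because properties of the overall controller can be deduced from those of its subcontrollers, without access to their states.

Multiplying both the input and the output of each subcontroller by a scheduling signal was shown to preserve passivity properties in [3], [4]. This approach was extended to QSR-dissipative subsystems in [5], and to scheduling matrices in [6], [7]. In particular, Moalemi and Forbes [7] allow different input and output scheduling matrices and derive the supply rate of the scheduled system.

These results leave a simple question open: *if the subsystems being scheduled are all the same system, is the result that system?* Take two copies of $1/(s+1)$, apply a unit step, and switch both the input and the output from the first copy to the second. The output falls to zero at the switch, although the controller was not meant to change. The usual remedy is *output switching*, in which every subsystem receives the input and only the outputs are selected. However, output switching can multiply the $\mathcal L_2$ gain by $\sqrt N$.

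Bumpless transfer methods [8], [9] and shared-state realizations [10] also treat switching transients, but they rely on models of the controllers or the plant. This paper asks how much dissipativity must be given up when, as in [7], only a supply rate is known. The loss is measured by the *price*, the worst-case factor by which the gain or conic radius grows. The contributions are the following.

1. The exact least price of consistency when $N$ possibly time-varying subsystems are activated once each, in a known order. It is $2/\sqrt3$ for one switch and $\frac1\pi\ln N+O(1)$ in general, and it is attained within the architecture of [7].
2. A lower bound of the same order for linear time-invariant (LTI) subsystems with equal dwell times, including the single-input single-output case.
3. The least price when the scheduling matrices depend only on the current mode. It is $(\frac2\pi+o(1))\ln N$ for operating points on a line, and exactly $\sqrt N$ on a grid of dimension two or more.
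4. A causal architecture with price $O(\ln N)$ under arbitrary switching, which is also consistent for nonlinear subsystems.

Several tools come from other fields. The norm of triangular truncation is studied in [11]–[13], and no new estimate of it is claimed. The weight conditions in Lemma 2 have the form of the dual adversary bound of quantum query complexity, and the Hilbert-matrix test in Theorem 3 is adapted from work on ordered search [14], [15]. The random ranking in Theorem 4 is borrowed from randomized search trees [16].

Section II fixes notation, and Section III introduces consistent schedulers. The main theorems are proved in Section IV and specialized in Section V. Section VI gives an example, and Section VII concludes.

## II. Preliminaries

### A. Notation

The modes are $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. The identity matrix is $\mathbf I$, the coordinate vectors are $\mathbf e_i$, and $\circ$ is the entrywise product. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. Convolution on $\mathbb Z$ is denoted $*$, and $H_N=\sum_{n=1}^N1/n$. The inner product and norm of $\mathcal L_2[0,T]$ are $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_{2T}$. Multiplication by the indicator of a set $I$ is denoted $P_I$.

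### B. Definitions

A *system* is a causal map $\mathcal G:\mathcal L_{2e}^{n_u}\to\mathcal L_{2e}^{n_y}$ with $\mathcal G(\mathbf 0)=\mathbf 0$. Its $\mathcal L_2$ gain is $\|\mathcal G\|$, and it is a *contraction* if $\|\mathcal G\|\le1$.

**Definition 1 (QSR-Dissipativity [2]).** A system is $(\mathbf Q,\mathbf S,\mathbf R)$-dissipative if, for all $\mathbf u$ and $T$, the output $\mathbf y=\mathcal G(\mathbf u)$ satisfies
$$\langle\mathbf y,\mathbf Q\mathbf y\rangle_T+2\langle\mathbf y,\mathbf S\mathbf u\rangle_T+\langle\mathbf u,\mathbf R\mathbf u\rangle_T\ge0 .$$
The systems in [7] have this property when started with zero storage.

**Definition 2 (Switching Signal).** A switching signal is a right-continuous map $\sigma:\mathbb R_{\ge0}\to\mathcal N$ with finitely many jumps on each bounded interval. It is a *sweep* if it takes the values $1,\dots,N$ in this order, each on a single interval.

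**Definition 3 (Triangular Truncation).** Let $\mathbf L$ be the $N\times N$ matrix with ones on and below the diagonal and zeros above it. Define
$$\kappa_N=\max_{\|\mathbf X\|_2\le1}\|\mathbf L\circ\mathbf X\|_2,\qquad \ell_N=\|\mathbf L\|_*/N .$$
It is known that $\kappa_2=2/\sqrt3$ [12] and, as recalled in Lemma 4 of the Appendix,
$$\tfrac1\pi\ln N\le\ell_N\le\kappa_N\le\tfrac1\pi\ln N+1.19. \tag{1}$$

## III. Consistent Matrix-Gain-Scheduling Architecture

A *scheduler* combines subsystems $\mathcal G_1,\dots,\mathcal G_N$ into
$$\bar{\mathcal G}(\mathbf u)=\sum_r\boldsymbol\Phi_{y,r}\,\mathcal G_{k(r)}(\boldsymbol\Phi_{u,r}\mathbf u). \tag{2}$$
The scheduling matrices are square, bounded and measurable, and only finitely many $\boldsymbol\Phi_{y,r}$ are nonzero on each bounded interval. They may depend on $\sigma$, but not on the subsystems. This is the architecture of [7], with repeated copies of a subsystem allowed. A scheduler is *scalar* if $\boldsymbol\Phi_{y,r}=\phi_{y,r}\mathbf I$ and $\boldsymbol\Phi_{u,r}=\phi_{u,r}\mathbf I$, where the two gains may differ.

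### A. Scheduler Properties

**Definition 4 (Consistency).** A scheduler is *consistent* along $\sigma$ if the following holds for every interval $I=[t',t'')$ and all linear systems $\mathcal G,\mathcal G_1,\dots,\mathcal G_N$. If $\mathcal G_k=\mathcal G$ for every $k\in\sigma(I)$, then
$$P_I\bar{\mathcal G}(\mathbf u)=P_I\mathcal G(\mathbf u)\quad\text{whenever }\mathbf u\text{ vanishes before }t'. \tag{3}$$
It is *strongly consistent* if the same holds for nonlinear systems.

**Definition 5 (Price).** The price of a scheduler is the supremum of $\|\bar{\mathcal G}\|$ over all contractions $\mathcal G_1,\dots,\mathcal G_N$.

The upper bounds below hold for nonlinear contractions, while the lower bounds use only linear ones. The first lemma is essentially the finite-gain case of [7, Theorem 2].

**Lemma 1.** *The price of a scalar scheduler is at most*
$$\sup_t\Big(\sum_r\phi_{y,r}^2(t)\Big)^{1/2}\sup_t\Big(\sum_r\phi_{u,r}^2(t)\Big)^{1/2}.$$

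*Proof:* For contractions, $|\langle\mathbf v,\bar{\mathcal G}(\mathbf u)\rangle_T|\le\sum_r\|\phi_{y,r}\mathbf v\|_{2T}\|\phi_{u,r}\mathbf u\|_{2T}$. Apply the Cauchy–Schwarz inequality to the sum. ∎

Output switching has $\phi_{u,k}=1$ and $\phi_{y,k}=1_{\{\sigma=k\}}$. It is strongly consistent, and its price is at most $\sqrt N$.

For the lower bounds, fix disjoint *windows* $[t_i,t_i+h)$ with $t_1<\dots<t_M$. For $\mathbf x\in\mathbb R^M$, let $\mathbf u_{\mathbf x}$ be the input equal to $h^{-1/2}x_i\mathbf e_1$ on window $i$ and zero elsewhere. Define the output-space signal $\mathbf v_{\mathbf z}$ in the same way. For a lower-triangular $\mathbf X$, let $\mathcal G[\mathbf X]$ have zero output outside the windows, and let
$$(\mathcal G[\mathbf X]\mathbf u)(t_i+s)=\sum_{j\le i}X(i,j)\,\mathbf e_1\mathbf e_1^{\mathsf T}\mathbf u(t_j+s),\qquad0\le s<h .$$
This system is linear and causal, with gain $\|\mathbf X\|_2$. Finally, define the delay $(\mathcal D_\tau\mathbf u)(t)=\mathbf e_1\mathbf e_1^{\mathsf T}\mathbf u(t-\tau)$.

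**Lemma 2.** *For every consistent scheduler there are lower-triangular matrices $\mathbf w_1,\dots,\mathbf w_N$ such that, for $j\le i$,*
$$\sum_kw_k(i,j)=1,\qquad w_k(i,j)=0\ \text{ if }k\notin\sigma([t_j,t_i+h)), \tag{4}$$
*and such that the subsystems $\mathcal G_k=\mathcal G[\mathbf X_k]$ give*
$$\langle\mathbf v_{\mathbf z},\bar{\mathcal G}\mathbf u_{\mathbf x}\rangle=\mathbf z^{\mathsf T}\Big(\sum_k\mathbf w_k\circ\mathbf X_k\Big)\mathbf x. \tag{5}$$

*Proof:* For $j\le i$, set
$$w_k(i,j)=\frac1h\int_0^h\sum_{r:\,k(r)=k}[\boldsymbol\Phi_{y,r}(t_i+s)]_{11}[\boldsymbol\Phi_{u,r}(t_j+s)]_{11}\,\mathrm ds .$$
Substitution in (2) gives (5). Likewise, the subsystems $\mathcal G_k=\alpha_k\mathcal D_{t_i-t_j}$ give $\langle\mathbf v_{\mathbf e_i},\bar{\mathcal G}\mathbf u_{\mathbf e_j}\rangle=\sum_k\alpha_kw_k(i,j)$. Apply (3) with $I=[t_j,t_i+h)$. The last sum equals one if all $\alpha_k=1$, and equals zero if $\alpha_k=0$ for all $k\in\sigma(I)$. This proves (4). ∎

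### B. Scheduler Construction

**Lemma 3.** *There are lower-triangular matrices $\mathbf A,\mathbf B\in\mathbb R^{N\times N}$ with $\mathbf A\mathbf B=\mathbf L$ such that every row of $\mathbf A$ and every column of $\mathbf B$ has squared norm at most $\kappa_N$.*

*Proof:* The factorization theorem for Schur multipliers [17, Theorem 9] provides real vectors with $L_{ij}=\mathbf a_i^{\mathsf T}\mathbf b_j$ and $\|\mathbf a_i\|_2^2,\|\mathbf b_j\|_2^2\le\kappa_N$. The $\mathbf a_i$ are linearly independent because $\mathbf L$ is invertible. Let $\mathbf q_1,\dots,\mathbf q_N$ be their Gram–Schmidt orthonormalization, and set $A_{ik}=\mathbf a_i^{\mathsf T}\mathbf q_k$ and $B_{kj}=\mathbf q_k^{\mathsf T}\mathbf b_j$. Then $\mathbf A\mathbf B=\mathbf L$, the norm bounds hold, and $A_{ik}=0$ for $k>i$. For $k<j$, the vector $\mathbf b_j$ is orthogonal to $\mathbf a_1,\dots,\mathbf a_k$, so $B_{kj}=0$. ∎

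Any lower-triangular factorization $\mathbf L=\mathbf A\mathbf B$ defines a scalar scheduler with one copy of each subsystem:
$$\phi_{y,k}(t)=A_{\sigma(t),k},\qquad\phi_{u,k}(t)=B_{k,\sigma(t)}. \tag{6}$$
Along a sweep, subsystem $k$ receives input before and during its own interval. It contributes to the output during and after that interval.

## IV. Main Contribution

Three cases are considered.

- Case 1: The switching signal is a sweep.
- Case 2: The scheduling matrices depend only on the current mode.
- Case 3: The switching signal is arbitrary, and its past may be used.

### A. Case 1: The Switching Signal is a Sweep

**Theorem 1.** *Along any sweep, the least price of a consistent scheduler is exactly $\kappa_N$. It is attained by (6) with the factors of Lemma 3.*

*Proof:* Place one window in each mode. By (4), $w_k(i,j)=0$ unless $j\le k\le i$. Given $\|\mathbf X\|_2\le1$, let $\mathbf X_k$ agree with $\mathbf X$ on the block $j\le k\le i$ and vanish elsewhere. Each $\mathbf X_k$ is lower triangular with norm at most one, and (4) gives
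$$\sum_k\mathbf w_k\circ\mathbf X_k=\mathbf L\circ\mathbf X. \tag{7}$$
By (5), the price is at least $\kappa_N$.

Conversely, (6) has price at most $\kappa_N$ by Lemma 1. To check consistency, write $P_i=P_{\{\sigma=i\}}$. For linear subsystems,
$$P_I\bar{\mathcal G}P_I=\sum_{i,j\in\sigma(I)}\ \sum_{j\le k\le i}A_{ik}B_{kj}\,P_IP_i\mathcal G_kP_jP_I .$$
Every $k$ that occurs belongs to $\sigma(I)$. If these subsystems all equal $\mathcal G$, the sum is $\sum_{j\le i}P_IP_i\mathcal GP_jP_I$. By causality this equals $P_I\mathcal GP_I$, and (3) follows. ∎

Output switching has $w_k(i,j)=\delta_{ik}$. The choice $\mathbf X_k=\mathbf e_k\mathbf e_1^{\mathsf T}$ shows that its price along a sweep is exactly $\sqrt N$.

The subsystems used in (7) are time-varying. The next theorem shows that logarithmic growth persists for LTI subsystems.

**Theorem 2.** *Consider the sweep with switches at $h,2h,\dots,(N-1)h$. For every consistent scheduler, the supremum $\kappa$ of $\|\bar{\mathcal G}\|$ over the subsystems*
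$$\mathcal G_k=\alpha_k\mathcal D_{n_kh},\qquad|\alpha_k|\le1,\quad n_k\in\mathbb Z_{\ge0},$$
*satisfies $\kappa\ge(\log_2N-5)/183$.*

*Proof:* Assume $N\ge32$ and $\kappa<\infty$, since otherwise there is nothing to prove. Use the windows $[(i-1)h,ih)$ for $i\in\mathcal N$, and extend $w_k(i,j)$ by zero to all integers $i,j$. On $[0,Nh)$, the system $\alpha_k\mathcal D_{n_kh}$ equals $\mathcal G[\mathbf X_k]$, where $\mathbf X_k$ has $\alpha_k$ on its $n_k$th subdiagonal and zeros elsewhere. Thus (5) gives
$$\Big|\sum_{k=1}^N\alpha_k\sum_{p+q=n_k}w_k(k+p,k-q)\,z_{k+p}\,x_{k-q}\Big|\le\kappa\|\mathbf z\|_2\|\mathbf x\|_2, \tag{8}$$
where $p,q\ge0$. Define $W(p,q)=N^{-1}\sum_kw_k(k+p,k-q)$. By (4),
$$\sum_{p+q=n}W(p,q)=1-n/N,\qquad0\le n\le N .$$

Now let $\mathbf x,\mathbf z$ be finitely supported sequences on $\mathbb Z$, and let $(\alpha_k,n_k)$ be given for all $k\in\mathbb Z$. Apply (8) to the data with indices $m+1,\dots,m+N$, sum over $m\in\mathbb Z$, and divide by $N$. Each index occurs in $N$ of these blocks, so the Cauchy–Schwarz inequality yields
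$$\Big|\sum_{k\in\mathbb Z}\alpha_k\sum_{p+q=n_k}W(p,q)\,z_{k+p}\,x_{k-q}\Big|\le\kappa\|\mathbf z\|_2\|\mathbf x\|_2 .$$
Lemma 5 of the Appendix, with $\nu=\lfloor\log_2N\rfloor-4$, completes the proof. ∎

### B. Case 2: The Scheduling Matrices Depend Only on the Current Mode

Fix a connected undirected graph on $\mathcal N$, and call $\sigma$ *admissible* if every switch follows an edge. A *memoryless* scheduler has finitely many terms in (2), and its matrices are fixed functions of $\sigma(t)$. Here consistency is required along every admissible signal, and the price is the supremum over these signals.

**Theorem 3.** *The least price of a consistent memoryless scheduler is*

1. *exactly $\sqrt N$, if the graph remains connected after the deletion of any one vertex;*
2. *$(\frac2\pi+o(1))\ln N$ as $N\to\infty$, if the graph is a path.*

The first case includes complete graphs, cycles, and rectangular grids of dimension at least two.

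*Proof:* For an input window in mode $j$ and a later output window in mode $i$, the weight in Lemma 2 is a number $\Omega_k(i,j)$ that does not depend on $\sigma$. Apply (4) to signals that follow walks from $j$ to $i$. This gives $\sum_k\Omega_k(i,j)=1$, and $\Omega_k(i,j)=0$ whenever some such walk avoids $k$.

Choose an admissible signal containing $2N$ windows with modes $1,\dots,N,1,\dots,N$. Any $N\times N$ matrix can be placed in the lower-left block of a lower-triangular $2N\times2N$ matrix. Therefore, by (5),
$$\text{price}\ \ge\ \Big\|\sum_k\boldsymbol\Omega_k\circ\mathbf X_k\Big\|_2\quad\text{whenever all }\|\mathbf X_k\|_2\le1. \tag{9}$$

*1)* Here $\Omega_k(i,j)=0$ unless $k\in\{i,j\}$. Let $\mathbf X_k$ be the reflection that exchanges $\mathbf e_k$ and $N^{-1/2}[1\ \cdots\ 1]^{\mathsf T}$. Every entry in its $k$th row and $k$th column equals $N^{-1/2}$. Hence every entry of the matrix in (9) equals $N^{-1/2}$, and its norm is $\sqrt N$. Output switching attains this value.

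*2)* Number the modes along the path. Then $\Omega_k(i,j)=0$ unless $k$ lies between $i$ and $j$, inclusive. Fix $d\ge1$ and set $\Gamma_{ij}=1/(|i-j|+d)$. Let $\mathbf X_k$ agree with $\boldsymbol\Gamma$ where $k$ lies between $i$ and $j$, and vanish elsewhere. Then $\sum_k\boldsymbol\Omega_k\circ\mathbf X_k=\boldsymbol\Gamma$.

The $k$th row and column of $\mathbf X_k$ each have squared norm at most $3/d$. The remainder consists of two nonnegative blocks on disjoint rows and columns. After reordering, each is entrywise dominated by the Hilbert matrix, whose norm is at most $\pi$. Thus $\|\mathbf X_k\|_2\le\pi+2\sqrt{3/d}$. For fixed $d$,
$$\|\boldsymbol\Gamma\|_2\ge N^{-1}\sum_{i,j}\Gamma_{ij}=2\ln N-O(1).$$
Rescale the $\mathbf X_k$ in (9), let $N\to\infty$, and then let $d\to\infty$ to obtain the lower bound.

For the upper bound, use three copies of each $\mathcal G_k$. In mode $i$, give them the output and input gains $(A_{ik},B_{ki})$, $(B_{ki},A_{ik})$ and $(-\delta_{ik},\delta_{ik})$, with $\mathbf A,\mathbf B$ from Lemma 3. For linear subsystems, $\bar{\mathcal G}=\sum_{i,j,k}\Omega_k(i,j)P_i\mathcal G_kP_j$, where
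$$\Omega_k(i,j)=A_{ik}B_{kj}+A_{jk}B_{ki}-\delta_{ik}\delta_{jk}.$$
These weights sum to one over $k$ and vanish unless $k$ lies between $i$ and $j$. An interval containing modes $i$ and $j$ contains every mode between them, so the scheduler is consistent. By Lemma 1, its price is at most $2\kappa_N+1$. ∎

### C. Case 3: The Switching Signal is Arbitrary

At time $t$, list the modes visited so far as $k_1,\dots,k_n$, from the most to the least recently active. For $1\le m<n$, let $\theta_m$ be the time at which $k_{m+1}$ was last switched off, and let $\theta_n=0$. Set $\mathbf u^m=P_{[\theta_m,\infty)}\mathbf u$ and $\mathbf u^0=\mathbf 0$. Define
$$\mathbf y(t)=\sum_{m=1}^n\frac1m\sum_{p=1}^m\big[\mathcal G_{k_p}(\mathbf u^m)-\mathcal G_{k_p}(\mathbf u^{m-1})\big](t). \tag{10}$$
For linear subsystems, each past input is thus processed by the average of the subsystems that have been active since it arrived.

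This is a scalar scheduler of the form (2), with one copy of each subsystem started at time zero and at each switch. It uses only the past of $\sigma$. A start time that leaves the list $\theta_1,\dots,\theta_n$ never returns, so at most $N^2$ copies need to run at once.

**Theorem 4.** *Along every switching signal, the scheduler (10) is strongly consistent, and its price is at most*
$$\sqrt{H_N(2H_N-1)}+H_N-1\le(1+\sqrt2)(1+\ln N).$$

By Theorem 1, the order $\ln N$ cannot be improved.

*Proof:* Consider the setting of (3) and fix $t\in I$. For some $m$, $\sigma([t',t])=\{k_1,\dots,k_m\}$ and $\theta_m\le t'$. Hence $\mathbf u^l=\mathbf u$ for $l\ge m$, and the terms of (10) after the $m$th vanish. The first $m$ terms involve only $\mathcal G$ and telescope to $\mathcal G(\mathbf u)(t)$. This proves strong consistency.

To bound the price, rank the modes uniformly at random. Let $\hat k_m$ be the highest-ranked of $k_1,\dots,k_m$. Since $\hat k_m$ is uniform on these modes,
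$$\mathbf y(t)=\mathbb E\sum_{m=1}^n\big[\mathcal G_{\hat k_m}(\mathbf u^m)-\mathcal G_{\hat k_m}(\mathbf u^{m-1})\big](t).$$
Call $k_p$ a *backward record* at $t$ if it outranks $k_1,\dots,k_{p-1}$. Define *forward records* in the same way, listing the modes of $\sigma([t,\infty))$ in order of first appearance. The $p$th mode of either list is a record with probability $1/p$. Each kind of record therefore has expected number at most $H_N$, and $\sigma(t)$ is of both kinds.

For a backward record $k=k_p$, the indices with $\hat k_m=k$ form a range $p\le m\le m^*$. Their terms telescope to $\mathcal G_k(\mathbf u^{m^*})-\mathcal G_k(\mathbf u^{p-1})$. Here $\theta_{m^*}$ is the left end of the maximal interval around $t$ on which no mode outranks $k$. If $p>1$, then $\theta_{p-1}$ is the last time $k$ was switched off. By causality,
$$\mathbf y=\mathbb E\Big[\sum_{(k,J)}P_{J^+}\mathcal G_k(P_J\mathbf u)-\sum_{(k,J')}P_{J'}\mathcal G_k(P_{J'}\mathbf u)\Big], \tag{11}$$
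where

- $J$ ranges over the maximal intervals on which no mode outranks $k$ and which contain a visit to $k$;
- $J^+$ is the part of $J$ from its first visit to $k$ onward;
- $J'$ ranges over the maximal intervals of modes ranked below $k$ that begin when $k$ is switched off.

A time $t$ lies in one $J^+$ for each backward record, and in one $J$ for each mode that is a record of either kind. It lies in one $J'$ for each backward record other than $\sigma(t)$. The expected counts are at most $H_N$, $2H_N-1$ and $H_N-1$, respectively. For contractions, (11) and the Cauchy–Schwarz inequality now give
$$\begin{aligned}|\langle\mathbf v,\mathbf y\rangle_T|&\le\mathbb E\sum\|P_{J^+}\mathbf v\|_{2T}\|P_J\mathbf u\|_{2T}+\mathbb E\sum\|P_{J'}\mathbf v\|_{2T}\|P_{J'}\mathbf u\|_{2T}\\&\le\Big(\sqrt{H_N(2H_N-1)}+H_N-1\Big)\|\mathbf v\|_{2T}\|\mathbf u\|_{2T}.\end{aligned}$$
Taking $\mathbf v=\mathbf y$ completes the proof. ∎

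## V. Discussion

This section translates the price into supply rates and compares the outcome with the guarantees in [3]–[7].

### A. Subsystems are QSR-Dissipative with $\mathbf Q\prec0$

**Corollary 1.** *Suppose $\mathbf Q\prec0$ and $\hat{\mathbf R}=\mathbf R-\mathbf S^{\mathsf T}\mathbf Q^{-1}\mathbf S\succ0$. For $\kappa\ge0$, let $\mathbf R_\kappa=\mathbf R+(\kappa^2-1)\hat{\mathbf R}$.*

1. *A consistent scalar scheduler of price at most $\kappa$ maps $(\mathbf Q,\mathbf S,\mathbf R)$-dissipative subsystems to a $(\mathbf Q,\mathbf S,\mathbf R_\kappa)$-dissipative system.*
2. *If any consistent scheduler provides this guarantee for all such linear subsystems, then $\kappa$ obeys the lower bounds of Theorems 1–3 in their respective settings.*

*Proof:* Set $\mathbf C=-\mathbf Q^{-1}\mathbf S$, $\mathbf E=(-\mathbf Q)^{1/2}$ and $\mathbf F=\hat{\mathbf R}^{1/2}$. The supply rate with $\mathbf R_\kappa$ equals
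$$\kappa^2\|\mathbf F\mathbf u\|_2^2-\|\mathbf E(\mathbf y-\mathbf C\mathbf u)\|_2^2 .$$
Thus $\mathcal G=\mathbf C+\mathbf E^{-1}\Delta\mathbf F$ is $(\mathbf Q,\mathbf S,\mathbf R_\kappa)$-dissipative exactly when $\|\Delta\|\le\kappa$.

A consistent scheduler maps $(\mathbf C,\dots,\mathbf C)$ to $\mathbf C$. Hence $\bar{\mathcal G}=\mathbf C+\mathbf E^{-1}\bar\Delta\mathbf F$, where $\bar\Delta$ schedules the $\Delta_k$ with the matrices $\mathbf E\boldsymbol\Phi_{y,r}\mathbf E^{-1}$ and $\mathbf F\boldsymbol\Phi_{u,r}\mathbf F^{-1}$. This change of matrices preserves consistency and memorylessness, and it leaves scalar schedulers unchanged. Both claims follow. ∎

The first claim extends to $\hat{\mathbf R}\succeq0$ by adding $\eta\mathbf I$ to $\mathbf R$ and letting $\eta\downarrow0$. For conic subsystems, the center is preserved and the radius is multiplied by the price.

### B. Subsystems are Very Strictly Passive

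Let $\mathbf Q=-\varepsilon\mathbf I$, $\mathbf S=\frac12\mathbf I$ and $\mathbf R=-\delta\mathbf I$, with $\varepsilon>0$ and $0\le4\varepsilon\delta<1$. The subsystems are then $(\mathbf I-\varrho\Delta_k)/(2\varepsilon)$, where $\varrho=\sqrt{1-4\varepsilon\delta}$ and the $\Delta_k$ are contractions. Along a sweep, the scheduler of Theorem 1 gives a passive system whenever $\varrho\kappa_N\le1$.

Conversely, take $\Delta_k=\mathcal G[\mathbf X_k]$ as in (7), with $\mathbf X$ the orthogonal polar factor of $\mathbf L$, and let $\mathbf x=N^{-1/2}[1\ \cdots\ 1]^{\mathsf T}$. Every consistent scheduler then gives
$$\langle\mathbf u_{\mathbf x},\bar{\mathcal G}\mathbf u_{\mathbf x}\rangle=(1-\varrho\ell_N)/(2\varepsilon). \tag{12}$$
By (1), consistency and passivity can be guaranteed together along a sweep if $N\le e^{\pi/\varrho}/43$, and cannot be if $N>e^{\pi/\varrho}$.

Output switching already loses the guarantee when $N>9/(4\varrho^2)$. Indeed, choosing $\mathbf X_k=k^{-1/2}\mathbf e_k(\mathbf e_1+\dots+\mathbf e_k)^{\mathsf T}$ replaces $\ell_N$ in (12) by $N^{-1}\sum_k\sqrt k\ge\frac23\sqrt N$.

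### C. Subsystems are Passive or Output Strictly Passive

Let $\sigma$ have at least one switch. Apply the argument for (12) to two adjacent windows around that switch, with $\delta=0$ and with $\Delta_k=0$ for all other modes. Since $\varrho=1$ and $\ell_2=\sqrt5/2>1$, the result is negative.

Thus no consistent scheduler preserves passivity, even for output strictly passive subsystems. Scheduling matrices that pseudo-commute with $\frac12\mathbf I$ in the sense of [7] do preserve passivity, so they are never consistent along such a signal. No choice of scheduling signals in [3], [4], or of matrices in [6], removes the effect described in Section I for all subsystems.

### D. The Scheduler Contains Dynamics or Feedback

Consider an interconnection of copies of the subsystems with a fixed causal linear system, possibly containing feedback. If it is well posed for all complex linear strict contractions, it depends holomorphically on them. Such an interconnection cannot improve on Theorem 1 over this class of subsystems.

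**Corollary 2.** *Let $\sigma$ be a sweep whose last switch precedes $T$, and let $\mathcal B$ be the space of bounded causal linear operators on complex $\mathcal L_2[0,T]$ signals. Let $\mathcal F$ map $N$-tuples of strict contractions in $\mathcal B$ holomorphically into $\mathcal B$. If $\mathcal F$ is consistent on $[0,T]$ and $\|\mathcal F\|\le\kappa$ everywhere, then $\kappa\ge\kappa_N$.*

*Proof:* The derivative of $\mathcal F$ at zero has the form $\sum_k\mathcal F_k(\mathcal G_k)$, with each $\mathcal F_k$ linear. Its norm is at most $\kappa$ by Cauchy's estimate, and differentiating (3) shows that it is consistent. Hence the numbers $w_k(i,j)=\langle\mathbf v_{\mathbf e_i},\mathcal F_k(\mathcal G[\mathbf e_i\mathbf e_j^{\mathsf T}])\mathbf u_{\mathbf e_j}\rangle$ satisfy (4). For diagonal matrices $\mathbf Z,\mathbf Z'$ of independent uniform random signs,
$$\mathbb E\Big\langle\mathbf v_{\mathbf Z\mathbf z},\sum_k\mathcal F_k(\mathcal G[\mathbf Z\mathbf X_k\mathbf Z'])\,\mathbf u_{\mathbf Z'\mathbf x}\Big\rangle=\mathbf z^{\mathsf T}\Big(\sum_k\mathbf w_k\circ\mathbf X_k\Big)\mathbf x .$$
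The claim follows from (7). ∎

None of the lower bounds applies to designs that use the subsystems' realizations, such as [10].

## VI. Application Example

The prewrapped three-link manipulator in [7] is $(-\mathbf D,\frac12\hat{\mathbf B},\mathbf 0)$-dissipative, with $\mathbf D=\operatorname{diag}(5,2.5,2.5)$ and $\hat{\mathbf B}^{\mathsf T}=[\mathbf 0\ \ \mathbf I]\in\mathbb R^{2\times3}$. Its three linear subcontrollers are $(-\varepsilon\mathbf I,\frac12\hat{\mathbf B}^{\mathsf T},\mathbf 0)$-dissipative for some $\varepsilon>0$. Suppose they are activated in order. The explicit factorization in Lemma 4 gives the following gains in (6).

| Mode | Input gains of $\mathcal G_1,\mathcal G_2,\mathcal G_3$ | Output gains of $\mathcal G_1,\mathcal G_2,\mathcal G_3$ |
|---|---|---|
| 1 | $1,\ 1/2,\ 3/8$ | $1,\ 0,\ 0$ |
| 2 | $0,\ 1,\ 1/2$ | $1/2,\ 1,\ 0$ |
| 3 | $0,\ 0,\ 1$ | $3/8,\ 1/2,\ 1$ |

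This scheduler is consistent and has price at most $89/64\approx1.39$, compared with $\sqrt3\approx1.73$ for output switching. For $N=100$, the corresponding values are about $2.53$ and $10$.

By Corollary 1, a price $\kappa$ gives $\mathbf R_\kappa=\frac{\kappa^2-1}{4\varepsilon}\hat{\mathbf B}\hat{\mathbf B}^{\mathsf T}$. The feedback stability condition used in [7] asks for $\rho>0$ such that
$$\begin{bmatrix}-\rho\mathbf D+\mathbf R_\kappa&\frac{1-\rho}2\hat{\mathbf B}\\ \frac{1-\rho}2\hat{\mathbf B}^{\mathsf T}&-\varepsilon\mathbf I\end{bmatrix}\prec0 .$$
A Schur complement reduces this to $\kappa^2-1<10\varepsilon\rho-(1-\rho)^2$, which is solvable exactly when $\kappa<1+5\varepsilon$. The proposed scheduler therefore satisfies the condition for $\varepsilon>5/64\approx0.078$. The bound for output switching requires $\varepsilon>(\sqrt3-1)/5\approx0.146$.

## VII. Closing Remarks

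For schedulers chosen independently of the subsystems, consistency across a switch has an unavoidable cost in dissipativity. Along a sweep, the least price is exactly the norm of triangular truncation, and it is attained by using different input and output gains. Under arbitrary switching, remembering the order of recent modes lowers the least price from $\sqrt N$ to order $\ln N$.

Two constants remain undetermined. Theorem 2 gives only the order of growth for LTI subsystems. For arbitrary switching with memory, Theorems 1 and 4 place the coefficient of $\ln N$ between $1/\pi$ and $1+\sqrt2$, and the bound of Theorem 4 improves on $\sqrt N$ only when $N$ is about 150 or more.

## Appendix

**Lemma 4** (see [13], [15]). *Let $c_n=4^{-n}\binom{2n}n$. The lower-triangular matrices with $A_{ij}=B_{ij}=c_{i-j}$ satisfy $\mathbf A\mathbf B=\mathbf L$. Their rows and columns have squared norm at most $\frac1\pi\ln N+1.19$, and (1) holds.*

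*Proof:* The generating function of $c_n$ is $(1-z)^{-1/2}$, so $\mathbf A\mathbf B=\mathbf L$. Wallis' inequality $c_n^2\le1/(\pi n)$ gives $\sum_{n<N}c_n^2\le1+H_{N-1}/\pi\le\frac1\pi\ln N+1.19$. This bounds $\kappa_N$ by [17, Theorem 9].

With $\mathbf X$ and $\mathbf x$ as in (12), $\mathbf x^{\mathsf T}(\mathbf L\circ\mathbf X)\mathbf x=\ell_N$, so $\ell_N\le\kappa_N$. The singular values of $\mathbf L$ are $1/\big(2\sin\frac{(2j-1)\pi}{4N+2}\big)$ for $j\in\mathcal N$. Hence $\ell_N\ge\frac2\pi\sum_j\frac1{2j-1}\ge\frac1\pi\ln N$. ∎

For the last lemma, a *tap* at $k\in\mathbb Z$ is a gain $\alpha_k\in[-1,1]$ together with a lag $n_k\in\mathbb Z_{\ge0}$. Given $W:\mathbb Z_{\ge0}^2\to\mathbb R$ and one tap at each $k$, define
$$\Lambda(\mathbf z,\mathbf x)=\sum_k\alpha_k\sum_{p+q=n_k}W(p,q)\,z_{k+p}\,x_{k-q}.$$

**Lemma 5.** *Let $\nu\ge1$ be an integer, and suppose $\sum_{p+q=n}W(p,q)\ge\frac12$ for $0\le n\le2^{\nu+3}$. If $|\Lambda(\mathbf z,\mathbf x)|\le\kappa\|\mathbf z\|_2\|\mathbf x\|_2$ for all taps and all finitely supported real sequences, then $\kappa\ge\nu/183$.*

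*Proof:* The proof places copies of an extremal configuration far apart and adds longer lags in the gaps between them.

*Step 1: Setup.* For $a\ge0$, let $V_a$ be the maximum of $\Lambda(f,f)$ over all taps and all unit sequences $f$ supported in $[0,2^a)$. Then $0\le V_a\le V_{a+1}\le\kappa$. Fix a maximizer $f_a$. Its nonzero taps may be taken to lie in $[0,2^a)$ and to have lags below $2^a$, since no others contribute.

Let $\mu_a=f_a^2$, which is a probability distribution. Let $\mu_{-1}=\mu_0$, the unit mass at zero. Define
$$F_a(x)=\sum_{\xi<x}\mu_a(\xi),\qquad\Theta_a=F_{a-1}*\mu_a=F_a*\mu_{a-1}.$$
Thus $F_a(x)=0$ for $x\le0$ and $F_a(x)=1$ for $x\ge2^a$. A check accent denotes the same objects formed from the reflected sequences $f_a(2^a-1-\cdot)$. Reflection replaces $W(p,q)$ by $W(q,p)$ and leaves $\kappa$ and $V_a$ unchanged.

Fix $0\le b<\nu$. Let $\mathcal I_b$ be the set of integers in $[8\cdot2^b,12\cdot2^b)$, and define
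$$\mathcal M[\psi]=2^{-b-2}\sum_{p+q\in\mathcal I_b}\psi(p,q)W(p,q).$$
By assumption, $\mathcal M[1]\ge\frac12$.

*Step 2: Taps near an end of the gap.* Let $0\le a<b$, $K=2^{b-a}$ and $\beta=F_{a-1}-F_{a+1}$. Then $|\beta|\le1$, $\beta$ is supported in $[1,2^{a+1})$, and $\beta*\mu_a=\Theta_a-\Theta_{a+1}$. For an integer $0\le\rho<2^{a+2}$, set $m_s=2^{b+3}+\rho+s2^{a+2}$ for $0\le s<K$, and
$$f=\frac{f_a}{\sqrt2}+\frac1{\sqrt{2K}}\sum_sf_a(\cdot-m_s).$$
This is a unit sequence supported in $[0,2^{b+4})$. Give each copy of $f_a$ its translated optimal taps. The gaps have length at least $3\cdot2^a$, so these taps do not connect different copies, and they contribute exactly $V_a$ in total.

At each unused position $m_s-x$, with $1\le x<2^{a+1}$, add a tap with gain $\beta(x)$ and lag $m_s$. The translated copies together span less than $m_s$. Hence the only pairs of support points at distance $m_s$ are $(\xi,m_s+\xi)$ with $0\le\xi<2^a$. For such a pair, $p=x+\xi$ and the product of the values of $f$ is $\mu_a(\xi)/(2\sqrt K)$. Therefore
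$$V_a+\frac1{2\sqrt K}\sum_s\sum_{p+q=m_s}(\beta*\mu_a)(p)\,W(p,q)\le V_{b+4}.$$
As $\rho$ and $s$ vary, $m_s$ runs once through $\mathcal I_b$. Averaging over $\rho$ gives
$$\mathcal M[(\Theta_a-\Theta_{a+1})(p)]\le2\cdot2^{-(b-a)/2}(V_{b+4}-V_a). \tag{13}$$
By reflection, the same bound holds for $(\check\Theta_a-\check\Theta_{a+1})(q)$.

*Step 3: Taps across the gap.* For $n\in\mathcal I_b$, take $f=(f_b+f_b(\cdot-n))/\sqrt2$, with the optimal taps on both copies. The function
$$\eta(k)=F_{b-1}(n-k)+\check F_{b-1}(k-2^b+1)-1$$
satisfies $|\eta|\le1$ and vanishes outside the gap $2^b\le k<n$. Add taps in this gap with gains $\eta(k)$ and lag $n$. They contribute
$$\frac12\sum_{p+q=n}W(p,q)\sum_\xi\mu_b(\xi)\,\eta(q+\xi),$$
and the inner sum equals $\Theta_b(p)+\check\Theta_b(q)-1$. Averaging over $n$ gives
$$\mathcal M[\Theta_b(p)+\check\Theta_b(q)-1]\le2(V_{b+4}-V_b). \tag{14}$$

*Step 4: Endpoints.* Let $\mathbf x$ be the unit impulse at zero, and let $\mathbf z$ be the normalized indicator of $\mathcal I_b$. Take $\alpha_k=1$ and $n_k=k$ for $k\in\mathcal I_b$, and zero gains elsewhere. Then $\Lambda(\mathbf z,\mathbf x)=2^{(b+2)/2}\mathcal M[1_{p=0}]$. Together with the reflected bound, this gives
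$$\mathcal M[1_{p=0}+1_{q=0}]\le2^{-b/2}\kappa. \tag{15}$$

*Step 5: Summation.* Note that $\Theta_0(p)=\check\Theta_0(p)=1_{p\ge1}$. The functions in (13) for $0\le a<b$, their reflected versions, and the functions in (14) and (15) therefore sum to the constant one. Thus
$$\frac12\le2^{-b/2}\kappa+4\sum_{r=0}^b2^{-r/2}(V_{b+4}-V_{b-r}).$$
For fixed $r$, telescoping gives $\sum_{b=r}^{\nu-1}(V_{b+4}-V_{b-r})\le(r+4)\kappa$. Summing over $0\le b<\nu$ yields
$$\frac\nu2\le\kappa\sum_{r\ge0}2^{-r/2}(4r+17)\le91.5\,\kappa ,$$
which is the claim. ∎
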